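\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LM}{\lambda_{\max}}
\newcommand{\RPE}{\mathrm{RPE}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Perfect Classification for Quadratic Discriminant Analysis Using Random Projections}
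\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RPE-QDA classifier of Deb, Mukhopadhyay and Dutta averages the discriminant functions of Quadratic Discriminant Analysis (QDA) over a Random Projection Ensemble (RPE) of size $B$. Their main theorem states that its misclassification probability tends to zero when $B$ grows first, and the dimension $p$ and the sample size $n$ grow afterwards. We give a short proof of this theorem that analyzes only one projection. It rests on the observation that a random positive definite matrix is close to the identity whenever neither its mean nor the mean of its inverse is much larger than the identity. This controls the spikes of the covariance matrices and the error in estimating them in one step, so the population and sample classifiers are treated together. The argument uses only part of the original assumptions, and it yields an error bound that is uniform over all $B\geq 1$.
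\end{abstract}

\section{Introduction}

Quadratic discriminant analysis (QDA) fits a Gaussian distribution to each class and assigns a new observation to the class with the largest estimated posterior probability. In applications such as gene expression studies, the dimension $p$ runs into thousands while the sample size $n$ is below one hundred. The fitted covariance matrices are then singular, and the rule is undefined.

Random projection (RP) removes this obstacle by mapping the data to a dimension $d$ smaller than the class sizes. A random projection ensemble (RPE) combines $B$ such maps. Ensembles of this kind were used by \citet{marzetta} to estimate precision matrices, by \citet{durrant} for linear discriminant analysis (LDA), and by \citet{cannings} for general base classifiers.

\citet{deb} proposed the RPE-QDA classifier, which averages $B$ projected QDA discriminant functions. They considered Gaussian populations with spiked covariance matrices and Kullback--Leibler (KL) divergences of order at least $p$. Their main result (their Theorem 3) is that the misclassification probability $\Delta_{n,B}$ of the sample classifier satisfies
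\begin{equation}\label{eq:main}
\lim_{\min\{n,p\}\to\infty}\ \lim_{B\to\infty}\Delta_{n,B}=0,
\end{equation}
a property they call \emph{perfect classification}. Their Theorem 2 is the counterpart for known parameters. This paper gives a simpler proof of perfect classification for both classifiers.

\subsection{Our Contributions}

The original proof lets $B\to\infty$, analyzes the infinite ensemble with known parameters, and then compares it with the infinite ensemble with estimated parameters. We instead show that the estimated discriminant function of \emph{one} projection, divided by $d$, is close in $L^1$ to a positive number. By the triangle inequality, an average of $B$ such functions is at least as close to that number, and Markov's inequality completes the proof.

The estimate for one projection comes from an elementary matrix inequality (Lemma \ref{lm:matrix}). Its other inputs are three textbook moment formulas, for the Wishart, Gaussian and beta distributions. No result of \citet{deb} is used. We obtain $\sup_{B\geq1}\Delta_{n,B}\to0$ with a rate (Theorem \ref{thm:uniform}). Theorem \ref{thm:limit} records the consequences for the infinite ensemble, including the existence of the inner limit in \eqref{eq:main}.

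\vskip5pt
\noindent{\it Related work.}
The classifier, the assumptions and the statement \eqref{eq:main} are due to \citet{deb}, whose proof is the only one we know of. \citet{palias} bounded the Bayes error of QDA after a single projection, with known parameters. For LDA, \citet{niyazi} derived the asymptotic error of the infinite ensemble, and \citet{kaban} bounded the distance between the precision matrices of finite and infinite ensembles.

Several ideas in our proof are borrowed. \citet{dasgupta} showed that random projection makes an eccentric Gaussian distribution more spherical. Projections with orthonormal rows appear in \citet{marzetta} and \citet{durrant}, and \citet{lopes} condition on the projection in order to apply low-dimensional normal theory. The use of convexity to compare an ensemble with one of its members is familiar from bagging \citep{breiman}. Finally, Lemma \ref{lm:matrix} works with the matrix $M+M^{-1}-2I$, whose trace is the symmetric loss of \citet{kubokawa}.

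\subsection{Notations}
\begin{enumerate}
\itemsep-0.25em
\item We write $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$.
\item The eigenvalues of a symmetric matrix $A$ are $\LM(A)=\lambda_1(A)\geq\lambda_2(A)\geq\cdots$. We write $A\preceq A'$ if $A'-A$ is positive semidefinite.
\item The Euclidean norm is $\|\cdot\|$, and $\Exp_R$ denotes expectation over the random matrix $R$ alone.
\end{enumerate}

\section{The Random Projection Approach for QDA}

There are $J$ populations $P_k\equiv N_p(\bmu_k,\Sigma_k)$, with positive definite $\Sigma_k$ and prior probabilities $\pi_k\in(0,1)$. Both $J$ and the priors are fixed. From $P_k$ we observe a random sample of size $n_k$, with sample mean $\hmu_k$ and unbiased sample covariance matrix $\hS_k$. Put $n=\sum_kn_k$, $n_{\min}=\min_kn_k$ and $\widehat\pi_k=n_k/n$.

Let $1\leq d\leq\min\{p,n_{\min}-3\}$, and let $R,R_1,R_2,\ldots$ be $d\times p$ matrices with i.i.d.\ $N(0,1)$ entries. These matrices, the $J$ training samples and the test point $\bZ$ are mutually independent. The score of class $l$ after projection by $R$ is
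\[
S_l(R)=\log\det\big(R\hS_lR^\top\big)+(\bZ-\hmu_l)^\top R^\top\big(R\hS_lR^\top\big)^{-1}R\,(\bZ-\hmu_l).
\]
The discriminant functions of one projection and of the ensemble are
\begin{equation}\label{eq:D}
\hD^R_{k,l}(\bZ)=\log\frac{\widehat\pi_k}{\widehat\pi_l}+\frac{S_l(R)-S_k(R)}2,
\qquad
\hD^{\RPE}_{k,l}(\bZ)=\frac1B\sum_{b=1}^B\hD^{R_b}_{k,l}(\bZ).
\end{equation}
The \emph{sample RPE-QDA classifier} chooses class $k$ when $\hD^{\RPE}_{k,l}(\bZ)>0$ for every $l\neq k$. Counting ties as errors, its misclassification probability is
\[
\Delta_{n,B}=\sum_{k=1}^J\pi_k\,\Prob\Big(\min_{l\neq k}\hD^{\RPE}_{k,l}(\bZ)\leq0\ \Big|\ \bZ\sim P_k\Big),
\]
where the probability is over the test point, the training samples and the random matrices.

The \emph{population RPE-QDA classifier} uses the true parameters. We include it in the same notation by setting $(\widehat\pi_k,\hmu_k,\hS_k)=(\pi_k,\bmu_k,\Sigma_k)$, reading $1/n_k$ as $0$, and ignoring all conditions on the sample sizes.

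\section{Theoretical Results}

We first list the assumptions and then state the results. All proofs are in Section \ref{sec:app}.

\subsection{Setup and Assumptions}

Unless stated otherwise, limits are taken as $\min\{n,p\}\to\infty$. The conditions of \citet{deb} are the following.
\begin{enumerate}
\itemsep0em
\item[(A1)] {\bf Means:} $\max_k\|\bmu_k\|^2=O(p)$.
\item[(A2)] {\bf Covariances:}
\begin{enumerate}[(a)]
\item $\max_k\LM(\Sigma_k)=O(p^\alpha)$, where $0\leq\alpha<1$.
\item All but at most $m_{k,p}=O(p^\xi)$ eigenvalues of $\Sigma_k$ equal its smallest eigenvalue $\gamma_k>0$, where $0<\xi<1$. Moreover, $\sum_{j\leq m_{k,p}}\lambda_j(\Sigma_k)=o(p/\log p)$.
\end{enumerate}
\item[(A3)] {\bf Separability:} $\liminf_pp^{-1}\min_{k\neq l}\KL_{k,l}\geq\nu_0>0$, where
\[
2\KL_{k,l}=\tr(\Sigma_l^{-1}\Sigma_k)+(\bmu_k-\bmu_l)^\top\Sigma_l^{-1}(\bmu_k-\bmu_l)-p+\log\frac{\det\Sigma_l}{\det\Sigma_k}.
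\]
\item[(A4)] {\bf Rates:} Each ratio $n_k/n_l$ has a limit in $(0,\infty)$. Also $d\to\infty$, $d=O(\log p)$ and $d=o(n_{\min})$.
\end{enumerate}
The original paper treats the $\gamma_k$ as constants. We allow them to vary with $p$, provided that they stay bounded away from zero. Our $\KL_{k,l}$ is the expected log-likelihood ratio under $P_k$, as in the proofs of \citet{deb}. The formula displayed in their (A3) has the indices interchanged, which gives the same assumption.

Define
\[
\eps=\max_k\frac{\tr(\Sigma_k)-p\gamma_k}{p\gamma_k}
\qquad\text{and}\qquad
\eta=\frac1d+d\eps+\frac d{n_{\min}}.
\]
The three terms of $\eta$ account for the fluctuation of projected lengths, the spikes, and the estimation error. By (A2)(b) we have $\eps=o(1/\log p)$, so (A4) gives $\eta\to0$.

\subsection{Perfect Classification of RPE-QDA and Sample RPE-QDA}

Both theorems hold for the sample classifier and for the population classifier.

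\begin{theorem}\label{thm:uniform}
Under (A1)--(A4),
\[
\sup_{B\geq1}\Delta_{n,B}=O(\sqrt\eta)\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
The proof uses only (A3), the condition $\eta\to0$, and the boundedness of the ratios $\widehat\pi_k/\widehat\pi_l$. Thus (A1), (A2)(a) and the bound on the number of spikes can be dropped. The ensemble size may depend on $(n,p)$ in any way, and $B=1$ is allowed.
\end{remark}

Theorem \ref{thm:uniform} already gives \eqref{eq:main} if the inner limit is read as a limit superior. The next theorem shows that this limit exists, and describes the discriminant function of the infinite ensemble, $\hD^{\RP}_{k,l}(\bZ)=\Exp_R\big[\hD^R_{k,l}(\bZ)\big]$.

\begin{theorem}\label{thm:limit}
Let $k\neq l$.
\begin{enumerate}[(a)]
\itemsep0em
\item For fixed $p$, $d$ and sample sizes, almost surely $\hD^{\RP}_{k,l}(\bZ)$ is finite and $\hD^{\RPE}_{k,l}(\bZ)\to\hD^{\RP}_{k,l}(\bZ)$ as $B\to\infty$.
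\item Assume (A1), (A2) and (A4), and let $\bZ\sim P_k$. With probability tending to one,
\[
d^{-1}\hD^{\RP}_{k,l}(\bZ)\geq(1-\eta^{1/4})\,p^{-1}\KL_{k,l}-2\eta^{1/4}.
\]
If (A3) also holds, the right side equals $p^{-1}\KL_{k,l}\{1+o(1)\}$.
\item Under (A1)--(A4), $\lim_{B\to\infty}\Delta_{n,B}$ exists once $\min\{n,p\}$ is large enough, and \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) is Theorem 3 of \citet{deb} for the sample classifier, and their Theorem 2(c) for the population classifier. Parts (a) and (b) correspond to the rest of their Theorem 2 and to their Remark 2. Their Theorem 2(b) states the bound $p^{-1}\KL_{k,l}\{1+o(1)\}$ without (A3), but deduces it from a lemma that assumes (A3). Without (A3) an additive error is necessary: if $P_1=P_2$ and $\pi_1<\pi_2$, then $\KL_{1,2}=0$, while the population discriminant function equals $\log(\pi_1/\pi_2)<0$.
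\end{remark}

\noindent{\bf A comparison with the existing proof.}
The proof of \citet{deb} moves between four discriminant functions: finite and infinite ensembles, each with known and with estimated parameters. Besides a union bound, it relies on three lemmas. These give spectral bounds for $\Exp_R[R^\top(R\Sigma R^\top)^{-1}R]$, a KL lower bound for the infinite population ensemble, and a comparison of the two infinite ensembles (their Lemmas 2--4). They are proved in a separate supplement, which we have not consulted, so our comparison refers to the main text.

The proof of Theorem \ref{thm:uniform} needs no infinite ensemble, no law of large numbers, no exchange of limits, and no comparison of the sample classifier with the population classifier. One application of Lemma \ref{lm:matrix} removes the covariance matrix from both the determinant and the quadratic form. What remains is the mean and variance of a squared length.

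\section{Discussion}

The proof also explains how RPE-QDA separates the classes under (A2). If $Q$ is the matrix $R$ with its rows orthonormalized, the score $S_l(Q)$ is close to $d\log\gamma_l+\|Q(\bZ-\hmu_l)\|^2/\gamma_l$. This is a projected form of the geometric classifier of Aoshima and Yata \citep[see][]{aoshima}, with $\gamma_l$ in place of $\tr(\hS_l)/p$ and without the bias correction. To first order, the classes are therefore told apart by their means and by the numbers $\gamma_l$.

Populations that differ only in the orientation of their covariance matrices need another argument. Example 3 of \citet{deb} is of this kind. About half of its eigenvalues exceed the smallest one, so it does not satisfy (A2)(b), and it is covered neither by their theorem nor by ours. Sparse random matrices also fall outside our proof, which uses rotational invariance.

\section{Appendix}\label{sec:app}

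\subsection{Standard Facts}

\begin{enumerate}
\item[(F1)] The estimates $\hmu_l\sim N_p(\bmu_l,\Sigma_l/n_l)$ and $\hS_l$ are independent. For a fixed $d\times p$ matrix $Q$ of rank $d$, the matrix $(n_l-1)Q\hS_lQ^\top$ has the Wishart distribution $W_d(n_l-1,Q\Sigma_lQ^\top)$. If $W\sim W_d(\nu,\Omega)$ with $\Omega$ positive definite and $\nu\geq d+2$, then $\Exp W=\nu\Omega$ and $\Exp W^{-1}=\Omega^{-1}/(\nu-d-1)$. See \citet[Chapters 3 and 7]{anderson}.

\item[(F2)] If $\bu\sim N_p(\mathbf m,\Gamma)$, then $\Exp\|\bu\|^2=\|\mathbf m\|^2+\tr(\Gamma)$ and
\[
\Var\|\bu\|^2=2\tr(\Gamma^2)+4\mathbf m^\top\Gamma\mathbf m\leq4\LM(\Gamma)\,\Exp\|\bu\|^2 .
\]

\item[(F3)] The matrix $Q=(RR^\top)^{-1/2}R$ satisfies $QQ^\top=I_d$, and for every unit vector $\bx$,
\[
\Exp\|Q\bx\|^2=\frac dp,\qquad
\Exp\|Q\bx\|^4=\frac{d(d+2)}{p(p+2)}\leq\Big(1+\frac2d\Big)\frac{d^2}{p^2}.
\]
Indeed, $QO$ has the same law as $Q$ for every orthogonal $O$, so we may take $\bx$ uniform on the sphere and independent of $Q$. Given $Q$, the variable $\|Q\bx\|^2$ is then $\mathrm{Beta}(d/2,(p-d)/2)$, or equal to $1$ if $d=p$.
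\end{enumerate}

\subsection{Proof of the Theorems}

We begin with the matrix inequality.

\begin{lemma}\label{lm:matrix}
Let $M$ be a random positive definite $d\times d$ matrix with $\Exp M\preceq aI_d$ and $\Exp M^{-1}\preceq cI_d$. For every fixed $\bv\in\mathbb R^d$,
\[
\Exp\big|\log\det M+\bv^\top M^{-1}\bv-\|\bv\|^2\big|\leq\big(d+\sqrt c\,\|\bv\|^2\big)\sqrt{a+c-2}.
\]
\end{lemma}

\begin{proof}
Put $K=M^{1/2}-M^{-1/2}$ and $s=a+c-2$. Then $\Exp K^2=\Exp M+\Exp M^{-1}-2I_d\preceq sI_d$.

The inequality $|y|\leq|e^{y/2}-e^{-y/2}|$, applied to the logarithms of the eigenvalues of $M$, gives $|\log\det M|\leq\sum_j|\lambda_j(K)|\leq\{d\,\tr(K^2)\}^{1/2}$. Hence $\Exp|\log\det M|\leq d\sqrt s$.

Next, $\|\bv\|^2-\bv^\top M^{-1}\bv=(M^{-1/2}\bv)^\top K\bv$. By the Cauchy--Schwarz inequality, its expected absolute value is at most $\{\Exp(\bv^\top M^{-1}\bv)\,\Exp(\bv^\top K^2\bv)\}^{1/2}\leq\sqrt{cs}\,\|\bv\|^2$.
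\end{proof}

The next lemma evaluates the score of one class after one projection. Define
\[
\rho_{k,l}=\frac{\tr(\Sigma_k)+\|\bmu_k-\bmu_l\|^2}{p\gamma_l}.
\]

\begin{lemma}\label{lm:score}
Let $\eta\leq1/4$, let $\bZ\sim P_k$, and let $Q$ be as in (F3). For every $l$, including $l=k$,
\[
\Exp\big|d^{-1}S_l(Q)-\log\gamma_l-\rho_{k,l}\big|\lesssim(1+\rho_{k,l})\sqrt\eta .
\]
\end{lemma}

\begin{proof}
The hypothesis implies $d\geq4$, $n_l\geq4d$ and $\eps\leq1$. Write $\rho=\rho_{k,l}$ and
\[
\bu=\gamma_l^{-1/2}(\bZ-\hmu_l),\qquad M=\gamma_l^{-1}Q\hS_lQ^\top,\qquad V=d^{-1}\|Q\bu\|^2 .
\]
Then $S_l(Q)=d\log\gamma_l+\log\det M+(Q\bu)^\top M^{-1}(Q\bu)$. By (F1), $Q$, $\bu$ and $\hS_l$ are independent.

\vskip5pt
\noindent{\bf Step 1: $V$ is close to $\rho$.}
The vector $\bu$ is Gaussian with mean $\gamma_l^{-1/2}(\bmu_k-\bmu_l)$ and covariance matrix $\Gamma=(\Sigma_k+\Sigma_l/n_l)/\gamma_l$. By (F2) and (F3),
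\[
\Exp V=\frac{\Exp\|\bu\|^2}p=\rho+\frac{\tr(\Sigma_l)}{n_l\,p\gamma_l}\in[\rho,\rho+\eta].
\]
For every class $j$, we have $\LM(\Sigma_j)\leq\gamma_j(1+p\eps)\leq(p^{-1}+\eps)\tr(\Sigma_j)\leq\eta\,\tr(\Sigma_j)$. Therefore $\LM(\Gamma)\leq\eta\,\tr(\Gamma)\leq\eta\,\Exp\|\bu\|^2$. Using (F3) and then (F2),
\[
\Exp V^2\leq(1+2\eta)\,p^{-2}\,\Exp\|\bu\|^4\leq(1+2\eta)(1+4\eta)(\Exp V)^2\leq(1+8\eta)(\Exp V)^2 .
\]
Thus $\Var V\leq8\eta(\Exp V)^2$, and
\begin{equation}\label{eq:V}
\Exp|V-\rho|\lesssim(1+\rho)\sqrt\eta,\qquad(\Exp V^2)^{1/2}\lesssim1+\rho .
\end{equation}

\noindent{\bf Step 2: $d^{-1}S_l(Q)-\log\gamma_l$ is close to $V$.}
The matrix $A=Q(\Sigma_l/\gamma_l-I_p)Q^\top$ is positive semidefinite. Applying (F3) to the eigenvectors of $\Sigma_l$ gives $\Exp\,\tr(A)\leq d\eps\leq\eta$. By (F1),
\[
\Exp(M\mid Q,\bu)=I_d+A\preceq\{1+\tr(A)\}I_d,\qquad
\Exp(M^{-1}\mid Q,\bu)=c\,(I_d+A)^{-1}\preceq cI_d,
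\]
where $c=1+(d+1)/(n_l-d-2)\leq1+2d/n_l\leq1+2\eta$. For the population classifier, $M=I_d+A$ and the same display holds with $c=1$. Lemma \ref{lm:matrix}, applied conditionally with $\bv=Q\bu$, yields
\begin{equation}\label{eq:S}
\Exp\big|d^{-1}S_l(Q)-\log\gamma_l-V\big|\leq\Exp\Big[(1+\sqrt c\,V)\sqrt{\tr(A)+c-1}\,\Big].
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at most $\{1+(c\,\Exp V^2)^{1/2}\}\sqrt{3\eta}$. Together with \eqref{eq:V}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Since $\eta\to0$, we may assume $\eta\leq1/4$. Fix $k\neq l$, let $\bZ\sim P_k$, and put
\[
\kappa=\tfrac12\big\{\rho_{k,l}-1+\log(\gamma_l/\gamma_k)\big\}.
\]
We need two lower bounds on $\kappa$. First, insert $\Sigma_l^{-1}\preceq\gamma_l^{-1}I_p$, $\log\det\Sigma_k\geq p\log\gamma_k$ and $\log\det(\Sigma_l/\gamma_l)\leq\tr(\Sigma_l/\gamma_l-I_p)\leq p\eps$ into the formula for $\KL_{k,l}$. This gives
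\begin{equation}\label{eq:KL}
\kappa\geq p^{-1}\KL_{k,l}-\eps/2 .
\end{equation}
Second, $\log(\gamma_k/\gamma_l)\leq\log\rho_{k,l}\leq\rho_{k,l}/2$. Hence $2\kappa\geq\rho_{k,l}/2-1$, and so $1+\rho_{k,l}\leq4(1+\kappa)$.

Replacing $R$ by $Q=(RR^\top)^{-1/2}R$ leaves the quadratic form in each score unchanged and subtracts $\log\det(RR^\top)$ from each log determinant. Thus $S_l(R)-S_k(R)=S_l(Q)-S_k(Q)$. With $e_j=d^{-1}S_j(Q)-\log\gamma_j-\rho_{k,j}$, definition \eqref{eq:D} becomes
\[
d^{-1}\hD^R_{k,l}(\bZ)-\kappa=\frac{e_l-e_k}2-\frac{\rho_{k,k}-1}2+\frac1d\log\frac{\widehat\pi_k}{\widehat\pi_l}.
\]
Lemma \ref{lm:score} bounds the first term on the right. The other two are $O(\eta)$, because $0\leq\rho_{k,k}-1\leq\eps$ and $\log(\widehat\pi_k/\widehat\pi_l)$ is bounded. Each $\hD^{R_b}_{k,l}(\bZ)$ has the same law as $\hD^R_{k,l}(\bZ)$, so the triangle inequality gives
\begin{equation}\label{eq:L1}
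\Exp\big|d^{-1}\hD^{\RPE}_{k,l}(\bZ)-\kappa\big|\leq\Exp\big|d^{-1}\hD^R_{k,l}(\bZ)-\kappa\big|\leq C(1+\kappa)\sqrt\eta
\qquad\text{for all }B\geq1.
\end{equation}
Here $C$ depends only on the bound on $|\log(\widehat\pi_k/\widehat\pi_l)|$.

By \eqref{eq:KL} and (A3), eventually $\kappa\geq\nu_0/2$. Markov's inequality then gives
\[
\Prob\big(\hD^{\RPE}_{k,l}(\bZ)\leq0\big)\leq\frac{C(1+\kappa)\sqrt\eta}{\kappa}\leq C\Big(1+\frac2{\nu_0}\Big)\sqrt\eta
\qquad\text{for all }B\geq1 .
\]
Summing over $l\neq k$ and averaging over $k$ with weights $\pi_k$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
{\bf Part (a).} Inequality \eqref{eq:S} needs only $n_l\geq d+3$, and not $\eta\leq1/4$. Its right side is finite, since $A$ is bounded and $\Exp V<\infty$. Hence $\hD^R_{k,l}(\bZ)$ is integrable, whichever population $\bZ$ comes from. Given $\bZ$ and the training samples, the variables $\hD^{R_b}_{k,l}(\bZ)$ are i.i.d., and by Fubini's theorem they are almost surely integrable. The strong law of large numbers applies.

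\vskip5pt
\noindent{\bf Part (b).} Assumption (A3) was not used to obtain \eqref{eq:KL} or \eqref{eq:L1}. By Jensen's inequality, \eqref{eq:L1} also holds with $\hD^{\RP}_{k,l}$ in place of $\hD^{\RPE}_{k,l}$. By Markov's inequality,
\[
d^{-1}\hD^{\RP}_{k,l}(\bZ)\geq\kappa-(1+\kappa)\eta^{1/4}
\]
with probability at least $1-C\eta^{1/4}$. Now use \eqref{eq:KL} and $\eps\leq\eta^{1/4}$. The last assertion follows because $p^{-1}\KL_{k,l}$ is eventually bounded away from zero under (A3).

\vskip5pt
\noindent{\bf Part (c).} It suffices to show that $\hD^{\RP}_{k,l}(\bZ)\neq0$ almost surely for all $k\neq l$. By part (a), the indicator of misclassification then converges almost surely as $B\to\infty$. Hence $\lim_B\Delta_{n,B}$ exists by bounded convergence, and Theorem \ref{thm:uniform} gives \eqref{eq:main}.

Put $\Psi_l=\Exp_R[R^\top(R\hS_lR^\top)^{-1}R]$. This matrix is almost surely finite, because $\Exp\,\tr(\Psi_l)=\gamma_l^{-1}\Exp\,\tr(M^{-1})<\infty$. It is positive definite, because $R\bx\neq\mathbf0$ almost surely for each $\bx\neq\mathbf0$. Given the training samples,
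\[
\hD^{\RP}_{k,l}(\bz)=\text{constant}+\tfrac12(\bz-\hmu_l)^\top\Psi_l(\bz-\hmu_l)-\tfrac12(\bz-\hmu_k)^\top\Psi_k(\bz-\hmu_k)
\]
is a polynomial in $\bz$. For the sample classifier, its gradient at $\hmu_k$ is $\Psi_l(\hmu_k-\hmu_l)$, which is almost surely nonzero. For the population classifier, the polynomial is nonrandom, and by part (b) and (A3) it is not identically zero for large $p$. A nonzero polynomial vanishes only on a Lebesgue null set. Since $\bZ$ has a density and is independent of the training samples, the proof is complete.
\end{proof}

\end{document}
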